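# ON PSEUDO-GAMES PLAYED WITH A LEAKING COIN

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Baños [4] proved that a player who knows only his own pure strategies in a repeated zero-sum game, and is told only his losses, can hold his average loss to the value. His motivating example is a player who gives information away without being aware of it. That information concerns the current play. The lottery from which the play is drawn is assumed perfect, as it is in later work on unknown games and adversarial bandits [3], [8], [10].

Here we remove that assumption. Player I has only a coin of unknown bias, tossed independently once per subgame, and player II spies on the tosses through an unknown channel. We show that player I can still do as well asymptotically as if he knew the game, the coin and the channel. We also find the exact exponent of the rate when the secret randomness of the coin is positive but insufficient for uniform play.

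The format is as follows. Player I has the pure strategies $A=\{1,\dots,m\}$, $2\le m<\infty$, and player II has a measurable set $B$. The pair $(a,b)$ gives player I a random loss with distribution $P_{(a,b)}$, measurable in $b$, with mean $R(a,b)$ and second moment at most $M<\infty$. These are the hypotheses of [4]. Call this game $G$. For a distribution $p$ on $A$ put

$$R(p,b)=\sum_a p(a)R(a,b),\qquad F(p)=\sup_b R(p,b),\qquad v_G=\min_p F(p).$$

A *source* is a sequence of independent, identically distributed pairs $(\xi_t,\zeta_t)$. The toss $\xi_t$ lies in $\{1,\dots,r\}$, and the spy's report $\zeta_t$ lies in any measurable space. Let $\pi_t$ be the conditional distribution of $\xi_t$ given $\zeta_t$. With $H$ denoting entropy in natural logarithms, the *secret entropy* of the source is $h=EH(\pi_t)$.

Before subgame $t$, player I sees $\xi_t$ and player II sees $\zeta_t$. They then choose $a_t$ and $b_t$, and both see the loss $X_t$. Put $S_T=X_1+\dots+X_T$.

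A rule $P$ for player I gives $a_t$ as a Borel function of $\xi_1,\dots,\xi_t$ and $X_1,\dots,X_{t-1}$. He has no other randomness. A rule $Q$ for player II may randomize freely and may depend on $G$, the source, $P$, and

$$\mathcal F_t=\sigma(\zeta_1,\dots,\zeta_t;\ a_s,b_s,X_s,\ s<t).$$

Define

$$v_G(h)=\inf\Big\{\sum_i\alpha_iF(p_i):\ \sum_i\alpha_iH(p_i)\le h\Big\},\tag{1.1}$$

where the infimum is over finite mixtures. It equals $v_G$ when $h\ge\log m$. For finite games, (1.1) is the long-run loss that player I can guarantee when he knows both the game and the source. This was proved by Gossner and Vieille [7] without a spy, following related work of Neyman and Okada [11], and by Valizadeh and Gohari [13] with a spy. Lemma 4.5 confirms that no rule guarantees a smaller loss in our format.

Throughout,

$$\gamma=\frac{m+1}{m+3}.$$

Our first objective is to prove:

**Theorem 1.** *For every $m$ and $r$ there is a rule $P$, depending on nothing else, with the following property. For every game $G$ and every source of the above format, and every rule $Q$,*

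$$\Pr\big(S_T>Tv_G(h)+T^{\gamma}(\log T)^{11}\ \text{ i.o.}\big)=0 .$$

Our second objective is to show that the exponent cannot be lowered.

**Theorem 2.** *Fix a source with $0<h<\log m$, any rule $P$ (which may depend on the source), and $\beta>0$. There are a game $G$, with $B$ finite and bounded losses, and a rule $Q$ such that*

$$\Pr\big(S_T\ge Tv_G(h)+T^{\gamma}(\log T)^{-2}\ \text{ for all large }T\big)\ge1-\beta .$$

With perfect secret lotteries and bounded losses, the excess loss in an unknown game is $T^{1/2}$ up to logarithms, whatever $m$ may be [3]. By Theorem 2 this fails for every $h$ in $(0,\log m)$, even without a spy. The exponent is then $3/5$ for two pure strategies and tends to $1$ with $m$. By Theorem 1, ignorance of the coin and of the spy does not raise it further.

The closest earlier rate is that of Valizadeh and Gohari [14]. They obtain expected excess $O(T^{3/4}\sqrt{\log T})$ for a player who knows both a finite game and the source. We know of no earlier result in which both are unknown.

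**2. Examples.** In matching pennies let player I lose one unit when the coins match. Suppose that his coin is fair and that the spy reports each toss correctly with probability $3/4$. If he plays each toss as it falls, he loses $3/4$ per subgame.

Here $F(p)=\max_a p(a)$ and $v_G(h)=1-h/(2\log2)$, which is about $0.594$ for this source. To attain it he must pool many tosses, play uniformly in about 81 per cent of the subgames, and play openly in the rest. The right proportion depends on the spy, of whom he knows nothing. He also cannot estimate $h$ from his losses, because player II may refrain from exploiting the leak for as long as he likes.

The second example explains the exponent. Let player II announce a forecast $q$ of player I's play and receive $\log q(a)$. Then $F(p)=-H(p)$, so all ways of spending a given amount of entropy are equally good.

Now alter the game so that one unknown strategy $\theta$ is better by $d$ than this formula allows. Player II need reveal the alteration only when the strategy in use is within distance of order $\sqrt d$ of $\theta$. There are about $d^{-(m-1)/2}$ such neighbourhoods, and testing one takes about $d^{-2}$ subgames. Thus player I forgoes $d$ per subgame for $T\approx d^{-(m+3)/2}$ subgames, and $dT\approx T^\gamma$. Section 6 makes this precise.

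**3. The rule.** The *stage* of length $N=2^k$ consists of subgames $N,\dots,2N-1$. Put $\Lambda=\log N$. A stage is divided into *trials*. Each trial has a target $u$ with $|u|\le\Lambda$ and an integer horizon $n$ with $N^{1/10}\le n\le2N$. Within a trial put

$$\varepsilon=1/\lceil n^{1-\gamma}\rceil,\qquad \sigma=\Lambda^3\varepsilon,\qquad D=\Lambda^4n^\gamma,\tag{3.1}$$

and let $Y_t$ be $X_t$ clipped to $[-1/\varepsilon,1/\varepsilon]$.

Ties are broken in any fixed way. In finitely many stages, depending only on $m$ and $r$, the instructions below may be impossible to carry out. In those stages player I plays 1.

*Draws.* For each stage fix the maps $\varphi_1,\dots,\varphi_N$ of Lemma 4.3. They send words of length at most $N$ in the letters $1,\dots,r$ to $\{1,\dots,N^2\}$, and player II knows them.

Let $I$ be an interval of subgames whose tosses $\xi_I$ have been seen. To *draw $p$ from $I$* in the $j$th subgame of the stage, divide $\{1,\dots,N^2\}$ into consecutive intervals $J(a)$ with $\big||J(a)|/N^2-p(a)\big|\le N^{-2}$. Then play the $a$ for which $\varphi_j(\xi_I)\in J(a)$. The *surprise* of the draw is $\log(1/p(a))$.

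*Routines.* Divide the distributions with all $p(a)\ge\varepsilon$ into *cells*, according to the vector $(\lfloor\sqrt{p(a)/\varepsilon}\rfloor)_{a\in A}$. Let $K$ be the number of cells. Let $\Gamma$ be the set of distributions whose coordinates are positive multiples of $\varepsilon$.

A routine has a *rate* $\rho\in[0,\log m]$. A *plan* for it consists of two pairs $(p^1,f^1)$ and $(p^2,f^2)$, with $p^i\in\Gamma$ and $f^i\in\varepsilon\mathbb Z\cap[-\Lambda,\Lambda]$, such that for some $\alpha\in[0,1]$

$$\alpha f^1+(1-\alpha)f^2\le u+\sigma,\qquad \alpha H(p^1)+(1-\alpha)H(p^2)\le\rho+\sigma.\tag{3.2}$$

Every plan starts with weight 1. Two counters $Z,Z'$ start at 0. One *step* occupies one subgame and runs as follows.

(i) Each plan $\theta$ proposes one of its two pairs, $(p_\theta,f_\theta)$, satisfying
$$Z(f_\theta-u-\sigma)+Z'(H(p_\theta)-\rho-\sigma)\le0.\tag{3.3}$$
Such a pair exists by (3.2).

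(ii) Select the cell whose proposers carry the largest fraction $g$ of the total weight, so that $g\ge1/K$. Call these plans *active*. Let $p$, $f$, $e$ be the weighted averages of $p_\theta$, $f_\theta$, $H(p_\theta)$ over the active plans.

(iii) Draw $p$ from the interval prescribed below. Let $a$ be the play and $Y$ the clipped loss.

(iv) Multiply the weight of each active plan by $1-z_\theta$, where
$$z_\theta=\frac{\varepsilon}{10Kg}\Big(Y\,\frac{p_\theta(a)}{p(a)}-f_\theta-\sigma\Big).\tag{3.4}$$
Replace $Z$ by $(Z+f-u-\sigma)^+$ and $Z'$ by $(Z'+e-\rho-\sigma)^+$.

The routine *fails* as soon as either of two things happens:

- the sum of $Y-u$ over all its steps exceeds $D$;
- the total surprise of some run of $l$ consecutive steps exceeds $\rho l+D$.

*Trials.* A trial ends when it fails or has lasted $n$ subgames.

It opens with pure strategies. For $a=1,\dots,m$ in turn, play $a$ until the sum of $Y_t-u$ over these plays of $a$ exceeds $D$.

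If all $m$ strategies are used up, the trial continues in *phases*. Each phase is governed by an interval $[\lambda,\lambda+\Delta]$, initially $[1/\Lambda,\log m]$. Put

$$W=\lceil5\Lambda D\rceil,\qquad L=\lceil2\Lambda^2D/\Delta\rceil,\qquad \rho=\lambda+D/L.\tag{3.5}$$

Start two new routines, a *thrifty* one of rate $\rho$ and a *lavish* one of rate $\log m$. Divide the phase into *blocks* of $W+L$ subgames.

- In the first $W$ subgames of a block the lavish routine steps, drawing from the whole preceding block. In the first block of the phase player I plays 1 instead, and these $W$ subgames are called *idle*.
- In the other $L$ subgames the thrifty routine steps, drawing from the part of the current block seen so far.

The phase ends when a routine fails. If $\Delta\le\varepsilon$, the trial then fails. Otherwise the next phase has the interval

$$[\rho,\lambda+\Delta]\ \text{ if the thrifty routine failed},\qquad[\lambda,\lambda+\Delta/2]\ \text{ if the lavish routine failed}.\tag{3.6}$$

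*Stages.* Put

$$U(x)=\Lambda^{10}x^\gamma,\qquad\delta=U(N)/N,\qquad n_0=\lceil N^{1/10}\rceil,\qquad u_i=-\Lambda+i\delta .$$

Begin at level $i=0$. At level $i$, run trials with target $u_i$ and horizons $n_0,2n_0,4n_0,\dots$ until one fails, and then pass to level $i+1$. If $u_i>\Lambda$, play 1 in the remaining subgames, which are also called idle. Everything is discarded when the stage ends.

Two features of the rule will be used repeatedly. Apart from the evaluations $\varphi_j(\xi_I)$, every decision depends only on earlier plays and losses. Also, every draw is from an initial part of a single block, and later draws from that block use initial parts at least as long.

**4. The method of proof.** As in [4], only an excessive loss is treated as evidence, because a small loss may be a gift from player II. There are three further difficulties.

First, entropy is concave, so averaging the proposals of several plans costs more entropy than the proposals themselves. Within one cell the extra cost is only $O(\varepsilon)$. The number of cells then determines the exponent.

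Second, an excessive loss may mean that player I spends too little entropy, or that he spends too much and has been found out. A phase separates these causes. The thrifty routine has first use of each block and never takes more than is certainly there. The lavish routine could not do better with more entropy, and it uses only what is left over. When the target is attainable, a failure of the first shows that $h$ is large, and a failure of the second shows that $h$ is small.

Third, the secrecy of the draws must hold for all sources at once, with maps that player II knows in advance.

Several ingredients are borrowed. The counters implement Blackwell's approachability rule [5]. The update (3.4) combines the importance weighting of [3] with the product update of [6]. Treating one-sided hypotheses as bettors follows Appel and Kosoy [2]. Random hashing was used for these games in [13], and Lemma 4.3 is a sequential version of the balanced colouring argument of [1]. Cells of width $\sqrt\varepsilon$ produce an exponent of the same form for bandits with twice differentiable rewards [9].

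Write $v(\cdot)=v_G(\cdot)$. In Sections 4 and 5, constants in $O(\cdot)$ depend only on $m,r,M$. We take $N$ large in terms of $m,r,M,h$. Since $3/5\le\gamma<1$, uniformly in the horizon $n$,

$$\varepsilon n\le n^\gamma,\qquad\sqrt n\le n^\gamma,\qquad\varepsilon^{-1}\le\varepsilon^{-(m+1)/2}=O(n^\gamma),\qquad\varepsilon^2\ge1/N,\tag{4.1}$$

and $\Lambda^c\varepsilon\to0$ for each fixed $c$. Clipping changes the mean loss by at most $M\varepsilon$.

**Lemma 4.1.** *The function $v$ is nonincreasing and $2\sqrt M$-Lipschitz, and $v(0)=\min_aF(a)$. Mixtures of two strategies suffice in* (1.1).

*Proof.* By definition $v$ is convex and nonincreasing. We have $|F(p)-F(p')|\le\sqrt M\,\|p-p'\|_1$ and $1-\max_ap(a)\le H(p)$. Hence $F(p)\ge v(0)-2\sqrt M\,H(p)$, and so $v(x)\ge v(0)-2\sqrt M\,x$. Convexity gives the Lipschitz bound. For fixed $p_i$, (1.1) is a linear program in the $\alpha_i$, and its vertices have at most two positive coordinates. ∎

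Call a plan *true* if $F(p^i)\le f^i$ for $i=1,2$.

**Lemma 4.2.** (a) *$K=O(\varepsilon^{-(m-1)/2})$. In each step, $p_\theta(a)\le4p(a)$ and $|z_\theta|\le1/2$ for every active plan, and $H(p)\le e+9m\varepsilon$.*

(b) *The set $\Theta$ of plans is nonempty, and $\log|\Theta|=O(\Lambda)$. If $v(\rho)\le u+\Lambda^2\varepsilon$, there is a true plan.*

*Proof.* (a) The vectors $(\sqrt{p(a)})_a$ lie on the unit sphere of $\mathbb R^m$. Grid cubes of side $\sqrt\varepsilon$ that meet the sphere lie in a shell of volume $O(\sqrt\varepsilon)$. This bounds $K$.

Cells are convex, so $p$ lies in the same cell as each active $p_\theta$. Therefore $|\sqrt{p_\theta(a)}-\sqrt{p(a)}|\le\sqrt\varepsilon\le\sqrt{p(a)}$. It follows that $p_\theta(a)\le4p(a)$ and

$$\mathrm{KL}(p_\theta\|p)\le\sum_a\frac{(p_\theta(a)-p(a))^2}{p(a)}\le9m\varepsilon.$$

The weighted average of these divergences is $H(p)-e$. Finally, $|z_\theta|\le(\varepsilon/10)(4/\varepsilon+\Lambda+\sigma)\le1/2$.

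(b) The bound on $|\Theta|$ is immediate. Every distribution is within $O(\varepsilon)$ of $\Gamma$, and a move of this size changes $F$ by $O(\varepsilon)$ and $H$ by $O(\Lambda\varepsilon)$. Rounding a pure strategy into $\Gamma$ and taking the least possible $f^i$ gives a plan.

For a true plan, take a mixture of two strategies that is feasible for $v(\rho)$ and within $\varepsilon$ of it. Round both into $\Gamma$, and let $f^i$ be $F(p^i)$ rounded up. All errors are $O(\Lambda^2\varepsilon)$, which is less than $\sigma$. ∎

A *$j$-cylinder* is a set of words of a common length $k\le N$, defined by conditions $\varphi_i(x_1,\dots,x_{k_i})\in J_i$. There is at most one condition for each $i<j$, with $k_i\le k$ and $J_i$ an interval.

**Lemma 4.3.** *For large $N$ the maps $\varphi_1,\dots,\varphi_N$ can be chosen with the following property. Let $E$ be a $j$-cylinder, let $\pi$ be a product probability on words of its length with $\pi(E)>0$, and put $\mu=\pi(\cdot\mid E)$. Then for every interval $J$,*

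$$\big|\mu(\varphi_j\in J)-|J|/N^2\big|\le N^{-2}+\mu\{x:\mu(x)>N^{-8}\}.\tag{4.2}$$

*Proof.* Suppose that $\varphi_1,\dots,\varphi_{j-1}$ have been chosen. There are $\exp O(N\log N)$ $j$-cylinders.

Represent words of length $k$ by their indicator vectors in $\mathbb R^{kr}$. For $s>0$, the set $\{x:\pi(x)>s\}$ is cut out by a half-space; if $\pi$ has zero factors, replace $\log0$ by a sufficiently negative number. Half-spaces in $\mathbb R^{kr}$ have VC dimension $kr+1$. By Sauer's lemma [12] there are at most $(r^k+1)^{kr+1}$ such sets as $\pi$ and $s$ vary.

Hence only $\exp O(N^2)$ sets have the form $S=E\cap\{x:s<\pi(x)\le s'\}$ with $0<s<s'$. Choose the values of $\varphi_j$ independently and uniformly. By Hoeffding's inequality,

$$\big||S\cap\varphi_j^{-1}J|-|S||J|/N^2\big|\le N^2\sqrt{|S|}\tag{4.3}$$

fails with probability at most $2e^{-2N^4}$. So some $\varphi_j$ satisfies (4.3) for all $S$ and $J$.

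Now put

$$s'=N^{-8}\pi(E),\qquad E'=\{x\in E:\pi(x)\le s'\},\qquad S_s=\{x\in E':\pi(x)>s\}.$$

For every set $C$ we have $\pi(E'\cap C)=\int_0^{s'}|S_s\cap C|\,ds$. By (4.3) and the Schwarz inequality,

$$\big|\pi(E'\cap\varphi_j^{-1}J)-\pi(E')|J|/N^2\big|\le N^2\int_0^{s'}\sqrt{|S_s|}\,ds\le N^2\sqrt{s'\pi(E)}=N^{-2}\pi(E).$$

The rest of $E$ contributes an error of at most $\pi(E\setminus E')$. Dividing by $\pi(E)$ gives (4.2). ∎

The next two lemmas hold for every rule $P$. Put

$$q_t(a)=\Pr(a_t=a\mid\mathcal F_t),\qquad\iota_t=\log(1/\pi_t(\xi_t)).$$

The $\iota_t$ are independent, identically distributed and nonnegative, with mean $h$. Since $y\log^2y\le1$ on $[0,1]$, we have $E\iota_t^2\le r$.

**Lemma 4.4.** *Let $E_t$ be the set of words of length $t$ which, together with the observed losses, make $P$ produce the observed plays $a_1,\dots,a_{t-1}$. Given $\mathcal F_t$, the word $(\xi_1,\dots,\xi_t)$ has distribution $\pi_1\otimes\dots\otimes\pi_t$ conditioned on $E_t$. Consequently $q_t$ is a function of the reports, plays and losses that does not depend on $G$ or $Q$, and almost surely*

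$$\sum_{t\le T}\log(1/q_t(a_t))\le\sum_{t\le T}\iota_t.\tag{4.4}$$

*Proof.* Use induction and Bayes' formula. Observing $\zeta_t$ adjoins the factor $\pi_t$. Observing $a_t$ removes the words that would have produced another play. Given $\mathcal F_t$ and $a_t$, the pair $(b_t,X_t)$ is independent of the tosses.

It follows that $\prod_{t\le T}q_t(a_t)$ is the product probability of the set of words producing $a_1,\dots,a_T$. That set contains the true word, which gives (4.4). ∎

**Lemma 4.5** (compare [7], [13]). *For every $P$ there is a $Q$ with $\liminf S_T/T\ge v(h)$ almost surely.*

*Proof.* Let player II choose $b_t$ with $R(q_t,b_t)\ge F(q_t)-1/t$. By compactness a finite set of choices suffices for each $t$, so this can be done measurably.

Given $\mathcal F_t$, the variable $\log(1/q_t(a_t))$ has mean $H(q_t)$ and second moment at most $m$. The strong law for martingales and (4.4) give $\limsup T^{-1}\sum_{t\le T}H(q_t)\le h$. They also give $S_T\ge\sum_{t\le T}F(q_t)-o(T)$. Now apply (1.1) and the continuity of $v$. ∎

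**5. The proof of Theorem 1.** Let player I use the rule of Section 3. Call a draw of $p$ in subgame $t$ *secret* if $|q_t(a)-p(a)|\le1/N$ for all $a$. Whether a draw is secret is determined by $\mathcal F_t$. Since $p(a)\ge\varepsilon$, (4.1) shows that a secret draw satisfies

$$1-\varepsilon\le q_t(a)/p(a)\le1+\varepsilon.\tag{5.1}$$

**Lemma 5.1.** *There is an event $\Omega_N$, of probability at least $1-N^{-2}$, on which the following holds throughout the stage. A draw from $I$ is secret provided that all earlier draws from the same block were secret and that their total surprise $s$ satisfies $s+D\le h|I|$.*

*Proof.* Call $\xi_I$ *atypical* if $\sum_{t\in I}\iota_t<h|I|-\Lambda^2\sqrt{|I|}$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$ we get

$$Ee^{-c\iota_t}\le\exp(-ch+c^2r/2)\qquad(c>0).\tag{5.2}$$

So for each fixed $I$, the probability that $\xi_I$ is atypical is at most $\exp(-\Lambda^4/2r)\le N^{-7}$.

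Let $\Omega_N$ be the event that $\Pr(\xi_I\text{ atypical}\mid\mathcal F_t)\le N^{-2}$ for all intervals $I$ and subgames $t$ of the stage. There are at most $N^3$ such pairs. Markov's inequality gives $\Pr(\Omega_N)\ge1-N^{-2}$.

Consider a draw from $I$ in the $j$th subgame of the stage, at time $t$. Each condition defining $E_t$ involves a single block, and those involving the block of $I$ involve only initial parts of $I$. By Lemma 4.4, given $\mathcal F_t$ the word $\xi_I$ has distribution $\mu=\pi(\cdot\mid E)$. Here $\pi=\bigotimes_{i\in I}\pi_i$, and $E$ is the $j$-cylinder defined by the earlier draws from this block.

The same description applies to each of those earlier draws. Hence $\pi(E)$ is the product of $q_i(a_i)$ over them. There are at most $n$ of them, so (5.1) gives $\pi(E)\ge\exp(-s-2\varepsilon n)$.

Since $|I|\le n$, every word $x$ that is not atypical has

$$\mu(x)\le\exp\big(-h|I|+\Lambda^2\sqrt n+s+2\varepsilon n\big)\le\exp\big(-D+(\Lambda^2+2)n^\gamma\big)\le N^{-8}.$$

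On $\Omega_N$ the right side of (4.2) is therefore at most $2N^{-2}$. Adding the rounding error gives $|q_t(a)-p(a)|\le3N^{-2}\le1/N$. ∎

**Lemma 5.2.** *Suppose that a routine is started with $v(\rho)\le u+\Lambda^2\varepsilon$. The conditional probability that it fails with all of its draws secret is at most $2N^{-5}$.*

*Proof.* Stop the routine just before its first draw that is not secret. Let $\theta$ be a true plan, which exists by Lemma 4.2.

Consider a step, at time $t$, in which $\theta$ is active. Put $\hat Y=Yp_\theta(a_t)/p(a_t)$. Given $\mathcal F_t$, the plays $a_t$ and $b_t$ are independent. By (5.1) and Lemma 4.2,

$$E(\hat Y\mid\mathcal F_t)\le F(p_\theta)+(M+\sqrt M)\varepsilon\le f_\theta+O(\varepsilon),\qquad E(\hat Y^2\mid\mathcal F_t)\le16M.$$

Write $\eta=\varepsilon/(10Kg)$, so that $\eta\le\varepsilon$. For $|z|\le1/2$ we have $(1-z)^{-1}\le1+z+2z^2$. Hence

$$E\big((1-z_\theta)^{-1}\mid\mathcal F_t\big)\le1+\eta\big(O(\varepsilon)-\sigma\big)+O(\eta^2\Lambda^2)\le1.$$

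Thus the reciprocal of the weight of $\theta$ is a nonnegative supermartingale. Except with probability $N^{-5}$, that weight never falls below $N^{-5}$.

The weighted average of $p_\theta(a)/p(a)$ over the active plans is 1. So each step multiplies the total weight by exactly

$$1-\frac{\varepsilon}{10K}(Y-f-\sigma).$$

The total weight starts at $|\Theta|$ and stays at least $N^{-5}$. Using $1-y\le e^{-y}$, we obtain for every initial run of steps

$$\sum(Y-f-\sigma)\le\frac{10K}{\varepsilon}\big(\log|\Theta|+5\Lambda\big)=O(\Lambda n^\gamma).\tag{5.3}$$

Averaging (3.3) over the active plans gives $Z(f-u-\sigma)+Z'(e-\rho-\sigma)\le0$. Hence $Z^2+Z'^2$ grows by at most $O(\Lambda^2)$ per step, and both counters remain $O(\Lambda\sqrt n)$. Each counter is at least the sum of its increments over any run ending at the current step. Therefore, over every run,

$$\sum(f-u-\sigma)\le O(\Lambda\sqrt n),\qquad\sum(e-\rho-\sigma)\le O(\Lambda\sqrt n).\tag{5.4}$$

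By (5.3), (5.4) and (4.1), the sum of $Y-u$ is at most $2\sigma n+O(\Lambda n^\gamma)=O(\Lambda^3n^\gamma)$. This is less than $D$.

The surprise of a step lies in $[0,\Lambda]$. Its conditional mean is at most $H(p)+m\Lambda/N\le e+O(\varepsilon)$. By Azuma's inequality, the total surprise of a fixed run exceeds the sum of these conditional means by $\Lambda^2\sqrt n$ with probability at most $e^{-2\Lambda^2}$. There are at most $n^2$ runs.

So, except with a further probability $N^{-5}$, (5.4) shows that every run of $l$ steps has surprise at most $\rho l+O(\Lambda^3n^\gamma)$. This is less than $\rho l+D$, and neither kind of failure occurs. ∎

**Lemma 5.3.** *With probability at least $1-2N^{-2}$, no trial of the stage with $u\ge v(h)$ fails.*

*Proof.* Suppose first that $h=0$. Then some pure strategy has $F(a)\le u$. While it is being played, $|\varepsilon Y_t|\le1$ gives

$$E(e^{\varepsilon Y_t}\mid\mathcal F_t)\le1+\varepsilon(u+M\varepsilon)+\varepsilon^2M\le\exp\{\varepsilon(u+2M\varepsilon)\}.$$

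Except with probability $N^{-5}$, the sum of $Y_t-u$ therefore stays below $2M\varepsilon n+5\Lambda/\varepsilon<D$, and this strategy is never abandoned. A stage has at most $N$ trials, so the lemma follows.

Now let $h>0$, and put $\bar h=\min(h,\log m)$. Then $\bar h\ge1/\Lambda$ and $v(\bar h)=v(h)$. A stage has at most $2N$ routines. With probability at least $1-2N^{-2}$, the event $\Omega_N$ occurs and no routine fails in the manner described in Lemma 5.2. Assume this.

Consider a trial with $u\ge v(h)$. We show by induction on its phases that $\bar h\in[\lambda,\lambda+\Delta]$ and that the trial does not fail. The inclusion holds in the first phase. Suppose that it holds in the current one.

*Every thrifty draw is secret.* The $i$th thrifty draw of a block has $|I|=W+i$. The earlier draws from this block are $i-1$ consecutive steps of a routine that has not failed. By (3.5) their surprise is at most $\rho(i-1)+D\le\lambda i+2D$. On the other hand, since $\lambda\ge1/\Lambda$,

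$$h|I|\ge\lambda W+\lambda i\ge5D+\lambda i.$$

Lemma 5.1 applies, by induction on $i$.

*If $h\ge\lambda+\Delta/2$, every lavish draw is secret.* Such a draw has $|I|=W+L$. The earlier draws from its block are $L$ consecutive thrifty steps and fewer than $W$ consecutive lavish steps. Their surprise is at most $\lambda L+W\log m+3D$. But

$$h|I|\ge\lambda L+\Delta L/2\ge\lambda L+\Lambda^2D\ge\lambda L+W\log m+4D.$$

Again Lemma 5.1 applies by induction.

Suppose that the thrifty routine fails. Its draws were secret, so $v(\rho)>u+\Lambda^2\varepsilon\ge v(\bar h)+\Lambda^2\varepsilon$. Lemma 4.1 gives $\rho<\bar h-\varepsilon$. Hence $\Delta>\varepsilon$, so the trial does not fail, and the new interval in (3.6) contains $\bar h$.

Suppose that the lavish routine fails. Since $v(\log m)\le u$, one of its draws was not secret. Hence $h<\lambda+\Delta/2$, and the new interval contains $\bar h$. Moreover a block was completed, so $L\le n$ and $\Delta\ge2\Lambda^2D/n>\varepsilon$. Again the trial does not fail. ∎

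Define the *charge* of subgame $t$ to be $C_t=\Lambda$ if it is idle, and $C_t=Y_t+\Lambda\varepsilon$ otherwise.

**Lemma 5.4.** *Whatever happens, the sum of $C_t-u$ over any initial part of a trial is at most $U(n)$.*

*Proof.* By (3.5), $\Delta/(3\Lambda^2)\le D/L\le\Delta/(2\Lambda^2)$. Each update (3.6) therefore multiplies $\Delta$ by at most $1-1/(3\Lambda^2)$. So a trial has $O(\Lambda^3)$ phases.

Each routine, and each pure strategy of the opening, contributes at most $D+1/\varepsilon+\Lambda\le2D$ to the sum of $Y_t-u$. The idle subgames of a phase contribute at most $2\Lambda W$ to the sum of $C_t-u$. The total is at most

$$\Lambda\varepsilon n+2mD+O(\Lambda^3)(4D+2\Lambda W)=O(\Lambda^9n^\gamma)\le U(n).\qquad∎$$

*Proof of Theorem 1.* By Lemma 5.3 and the Borel–Cantelli lemma, almost surely the conclusion of Lemma 5.3 holds in all large stages. Consider such a stage.

Let $i^*$ be the first level with $u_{i^*}\ge v(h)$. Since $|v(h)|\le\sqrt M$, we have $u_{i^*}\le v(h)+\delta\le\Lambda$. The rule never passes level $i^*$.

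Take any initial part of the stage. Let $\tau_l$ be the number of its subgames spent at level $i^*-l$. The largest horizon begun at that level is at most $\tau_l+n_0$. The horizons double and $\sum_{j\ge0}2^{-j\gamma}<3$. By Lemma 5.4, the sum of $C_t-u_{i^*-l}$ at that level is at most $3U(\tau_l)+3U(n_0)$.

Since $u_{i^*-l}-v(h)\le\delta-l\delta$, it follows that

$$\sum\big(C_t-v(h)\big)\le\delta N+3(i^*+1)U(n_0)+\sum_{l=0}^{i^*}\big(3U(\tau_l)-l\delta\tau_l\big).\tag{5.5}$$

The first term is $U(N)$. For the second, $i^*+1\le N^{2/5}$ and $U(n_0)\le2\Lambda^{10}N^{1/10}$, so it is $O(U(N))$.

With $x=\tau_l/N\le1$, the $l$th summand of the last term is $U(N)(3x^\gamma-lx)$. For $l=0$ this is at most $3U(N)$. For $l\ge1$ it is positive only if $x^{1-\gamma}<3/l$, and so it is at most $3U(N)(3/l)^{\gamma/(1-\gamma)}$. These bounds are summable because $\gamma/(1-\gamma)=(m+1)/2>1$.

Thus (5.5) is $O(U(N))$. Summing over the stages gives, almost surely for large $T$,

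$$\sum_{t\le T}C_t\le Tv(h)+O\big(T^\gamma(\log T)^{10}\big).$$

In all large stages $E(X_t-C_t\mid\mathcal F_t)\le0$, and the conditional variance of $X_t-C_t$ is at most $M$. Since $\sum t^{-2\gamma}<\infty$, the martingale convergence theorem and Kronecker's lemma give $\sum_{t\le T}(X_t-C_t)\le o(T^\gamma)$ almost surely. The theorem follows. ∎

**6. The proof of Theorem 2.** Let $p^\circ$ be the uniform distribution on $A$. Let $V$ be a closed $(m-1)$-dimensional ball in the interior of the simplex, on which $H<h$. Such a ball exists near a vertex. Let $c_0>0$ be the least coordinate of any point of $V\cup\{p^\circ\}$, and put $\kappa=(1+\log m)/c_0$.

For $\theta\in V$ define the polytope

$$\mathcal C_\theta=\{\ell\in[-\kappa,1]^m:\ \langle\theta,\ell\rangle\le-H(\theta),\ \ \langle p^\circ,\ell\rangle\le-H(p^\circ)\}.$$

In the game $G_\theta$, the pure strategies of player II are the vertices $\ell$ of $\mathcal C_\theta$. The loss takes the values $\pm2\kappa$ and has mean $\ell(a)$. By mixing, player II can produce this two-point distribution for any $\ell\in\mathcal C_\theta$. A fixed triangulation makes his mixture a measurable function of $\ell$.

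Since $H(\theta)<h<H(p^\circ)$, some mixture of $\theta$ and $p^\circ$ has average entropy $h$. Hence

$$v_{G_\theta}(h)\le-h.\tag{6.1}$$

For a distribution $p$ put $\ell_p(a)=\max(\log p(a),-\kappa)$. For every $p'\in V\cup\{p^\circ\}$,

$$\langle p',\ell_p\rangle\le-H(p')-\tfrac14\|p'-p\|_1^2.\tag{6.2}$$

Indeed, if no coordinate is truncated, the left side is $-H(p')-\mathrm{KL}(p'\|p)$, and Pinsker's inequality applies. Otherwise the left side is at most $-c_0\kappa=-1-\log m$.

Thus $\ell_p\in\mathcal C_\theta$ for all $p$. For $0<d\le1$, the vector obtained by adding $d$ to every coordinate of $\ell_p$ also lies in $\mathcal C_\theta$, provided that $p$ is at $\ell^1$ distance at least $2\sqrt d$ from both $\theta$ and $p^\circ$.

Fix $h'$ with $h<h'<\log m$. The set $\mathcal U=\{p:\max_ap(a)\le e^{-h'}\}$ is a neighbourhood of $p^\circ$. Put

$$d_t=c\,t^{\gamma-1}/\log(t+2).$$

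Take $c>0$ so small that $d_1\le1$ and that every $p\notin\mathcal U$ is at distance at least $2\sqrt{d_1}$ from $p^\circ$.

Player II computes $q_t$ by Lemma 4.4. In $G_\theta$ he uses the mean vector $\ell_{q_t}$, with $d_t$ added to every coordinate whenever

$$q_t\notin\mathcal U\quad\text{and}\quad\|q_t-\theta\|_1\ge2\sqrt{d_t}.\tag{6.3}$$

Let $\Pr_\theta$ be the resulting law of the sequence $(\xi_t,\zeta_t,X_t)$. Let $\Pr_0$ be the law obtained when the second condition in (6.3) is dropped. It arises in the game whose polytope is all of $[-\kappa,1]^m$, so Lemma 4.4 applies to it too.

We first study $\Pr_0$. By (4.4), almost surely

$$\sum_{t\le T}\log(1/q_t(a_t))\le hT+O(\sqrt T\log T).\tag{6.4}$$

Every term on the left is nonnegative, and each term with $q_t\in\mathcal U$ is at least $h'$. So $q_t\notin\mathcal U$ in at least $(1-h/h'-o(1))T$ of the first $T$ subgames.

The losses are bounded and $d_t$ decreases. Therefore, almost surely under $\Pr_0$,

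$$S_T\ge\sum_{t\le T}\log q_t(a_t)+d_T\,\#\{t\le T:q_t\notin\mathcal U\}-O(\sqrt T\log T).$$

Using (6.4) and $\gamma>1/2$, we obtain

$$S_T\ge-hT+T^\gamma(\log T)^{-2}\quad\text{for all large }T.\tag{6.5}$$

We now compare $\Pr_0$ with $\Pr_\theta$. They differ only in the conditional distribution of $X_t$, and only when $\|q_t-\theta\|_1<2\sqrt{d_t}$. In that case the two means differ by at most $d_t$ and both lie in $[-\kappa,\kappa]$. The divergence between the two distributions on $\{\pm2\kappa\}$ is then at most $d_t^2$. By the chain rule,

$$\mathrm{KL}(\mathrm{Pr}_0\|\mathrm{Pr}_\theta)\le\sum_td_t^2\,\mathrm{Pr}_0\big(\|q_t-\theta\|_1<2\sqrt{d_t}\big).$$

Average this over $\theta$ uniform on $V$. A ball of radius $2\sqrt{d_t}$ occupies a fraction at most $C_Vd_t^{(m-1)/2}$ of $V$, where $C_V$ depends only on $V$. The average divergence is therefore at most

$$C_V\sum_td_t^{(m+3)/2}=C_V\,c^{(m+3)/2}\sum_t\frac1{t\,(\log(t+2))^{(m+3)/2}}.$$

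The series converges. For small $c$, some $\theta\in V$ thus has $\mathrm{KL}(\Pr_0\|\Pr_\theta)\le2\beta^2$. By Pinsker's inequality, the event (6.5) has $\Pr_\theta$-probability at least $1-\beta$. Together with (6.1), this proves the theorem. ∎

**7. Remarks.**

1. Theorem 1 remains true, for the same rule, if player II controls the source. He may choose the joint law of $(\xi_t,\zeta_t)$ anew in every subgame, on the basis of what he has seen, provided that its secret entropy is always at least $h$. Lemma 4.4 is unchanged. Inequality (5.2) holds conditionally on the past, and nothing else about the source was used.

2. Even when the coin suffices for an informed player to attain the ordinary value, an ignorant player may be unable to approach it at rate $T^{1/2}$. Let $m\ge3$ and $0<h<\log m$. In Section 6 take for $V$ a compact interior piece of the hypersurface $H=h$, with normalized surface measure. Drop the constraint at $p^\circ$, let $\mathcal U$ be empty, and put $d_t=c\,t^{-2/(m+2)}/\log(t+2)$.

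   The constant vector $-h$ lies in $\mathcal C_\theta$, so $v_{G_\theta}=v_{G_\theta}(h)=-h$. The series to be summed is now $\sum d_t^{(m+2)/2}$. The same proof gives, with probability at least $1-\beta$, an excess of at least $T^{m/(m+2)}(\log T)^{-2}$ over $Tv_{G_\theta}$ for all large $T$.

3. For $h\ge\log m$, Theorem 1 gives the ordinary value $v_G$ under the moment hypothesis of [4], with an exponent smaller than the $(2m+1)/(2m+2)$ obtained there. The information structures differ, however. Our player knows which pure strategy he has used, whereas the rule of [4] needs only the mixed strategy. We do not claim that $\gamma$ is optimal for $h=0$ or for $h\ge\log m$.

4. We have not tried to optimize the logarithmic factors. The maps $\varphi_j$ come from a counting argument, and no claim of computational efficiency is made.
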